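# Sharpness of percolation for finitely dependent noise and unsupervised detection of unknown objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum cluster test finds an object of unknown shape in independent symmetric noise of any level. Its analysis rests on two theorems about independent percolation: subcritical clusters have exponential tails, and the critical probability of the triangular lattice is 1/2. We prove both for all stationary finitely dependent fields that satisfy a non-degeneracy condition. The first holds in every dimension, and a version of it holds on every network of bounded degree. We assume no positive association, no Markov property, no representation by independent variables, and no rotation or reflection symmetry. As a consequence, the unmodified linear-time test is exponentially accurate in finitely dependent symmetric noise of any level.

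## 1. Introduction

Noise in a digital image is seldom independent from pixel to pixel. Interpolation, sharpening and nonlinear filtering create dependence at short distances, often with negative correlations. A detection method meant for unknown noise should tolerate this.

Langovoy, Wittich and Davies (2011) proposed to threshold the image at 1/2 and to report an object if the triangular lattice then carries a large black cluster. For independent symmetric noise the background is subcritical and the object is supercritical, whatever the noise level. We ask whether independence is needed here. This leads to a basic question about percolation: is finite dependence enough to make the phase transition sharp?

### 1.1. Related work

Cluster tests with independent observations were studied further by Arias-Castro and Grimmett (2013).

Sharpness of independent percolation is due to Menshikov (1986) and to Aizenman and Barsky (1987). Duminil-Copin and Tassion (2016) gave a short proof. These arguments use the van den Berg–Kesten inequality or the independence of disjoint sets of sites. The decision tree method of Duminil-Copin, Raoufi and Tassion (2019) covers monotonic measures. It also applies to models that are local functions of independent variables, such as the finite-range Gaussian fields of Dewan and Muirhead (2021). See Henry and Mörters (2026) for recent work on short-range dependence.

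A finitely dependent field need not be monotonic, and it need not be a finite-range function of independent variables (Holroyd and Liggett, 2016). We know of no earlier proof of subcritical sharpness for this class.

The value 1/2 for the triangular lattice is due to Kesten (1982). Without positive association, Beffara and Gayet (2017) proved crossing estimates near the product measure. Muirhead, Rivera and Vanneuville (2020) located the transition for Gaussian fields with rotation and reflection symmetries. Klausen and Kravitz (2026) studied non-coexistence in half-planes. Some restriction on the dependence is necessary: Häggström and Mester (2009) constructed invariant colourings with uniform finite energy in which both colours percolate, even after thinning.

### 1.2. Main contributions

Theorem 1 proves subcritical sharpness for finitely dependent fields in every dimension. Theorem 2 identifies the critical point in the plane. Theorem 3 is the statistical consequence.

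The main new idea is to cut a cluster with an independent obstacle, grown at a larger parameter, and to measure the size of the cluster by the probability that the obstacle hits it.

Several other ingredients are borrowed. The ghost sites come from Aizenman and Barsky, and the iteration over scales follows Menshikov. Duminil-Copin and Tassion counted pivotal sites along an explored cluster. Sharp thresholds were derived from delocalisation by Russo (1982) and by Muirhead, Rivera and Vanneuville. Bollobás and Riordan (2010) used linear maps in place of symmetry. Our comparison of two parameters follows Aizenman and Grimmett (1991).

### 1.3. Outline

Section 2 gives the model and Section 3 states the percolation theorems. Section 4 treats detection, and Section 5 gives examples. The theorems are proved in Section 6.

## 2. Statistical model

Let $\mathbb T^2$ be $\mathbb Z^2$ with the edges $\pm(1,0),\pm(0,1),\pm(1,1)$. On an $N\times N$ screen we observe
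$$Y_x=Im_x+\varepsilon_x,$$
where $Im_x=1$ on the object and $Im_x=0$ elsewhere. The null hypothesis is $Im\equiv0$.

For an integer $k\ge1$, a field is *$k$-dependent* if its restrictions to any two sets at graph distance greater than $k$ are independent. It is *stationary* if its law is invariant under translations. We make two assumptions on the noise.

**⟨S⟩** The fields $\varepsilon$ and $-\varepsilon$ have the same law.

**⟨A′⟩** There are random weights $q_x\in(0,1]$ such that $(\varepsilon_x,q_x)_x$ is stationary and $k$-dependent, $\mathbb E\log(1/q_0)<\infty$, and
$$P\big(|\varepsilon_x|<1/2\ \big|\ (q_y)_y,\ (\varepsilon_y)_{y\ne x}\big)\ge q_x .$$

For i.i.d. noise, ⟨A′⟩ only asks that $P(|\varepsilon_0|<1/2)>0$. The statistician knows neither $k$ nor the law of the noise.

## 3. Thresholding and percolation

### 3.1. Thresholding

Colour $x$ black if $Y_x\ge1/2$, and white otherwise. Put
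$$\tau_x=\operatorname{sign}(\varepsilon_x)\,\mathbf 1\{|\varepsilon_x|\ge1/2\}.$$
A pixel with $\tau_x=0$ shows its true colour.

### 3.2. Percolation

More generally, let $\tau$ be a field with values in $\{-1,0,1\}$ on a connected graph with degrees at most $\Delta$. Let $U_x$ be i.i.d. uniform on $[0,1]$ and independent of $\tau$. For $t\in[0,1]$ define the colouring $\omega_t$ by
$$x\text{ is black}\iff \tau_x=1,\quad\text{or}\quad \tau_x=0\text{ and }U_x\le t .$$
We write $P_t$ for its law, and call its black sites $t$-black. In the image model the background is coloured by $\omega_0$, and the object is at least as black as $\omega_1$.

The uniform version of non-degeneracy is:

**⟨U⟩** There is $\beta>0$ such that $P(\tau_x=0\mid(\tau_y)_{y\neq x})\ge\beta$ for all $x$.

For instance, ⟨U⟩ holds if we take any colouring and independently resample each site with probability $\beta$, making it black with probability $t$.

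Let $\mathcal C_t(x)$ be the black cluster of $x$ in $\omega_t$, and put
$$\theta_n(t)=\sup_xP(|\mathcal C_t(x)|\ge n).$$
Black is *subcritical* at $t$ if $\theta_n(t)$ decays exponentially in $n$. The definition for white is the same. Let $t_c$ be the infimum of those $t$ at which an infinite black cluster has positive probability, with $t_c=1$ if there are none.

**Theorem 1.** *Let $\tau$ be $k$-dependent and satisfy ⟨U⟩.*

1. *On any graph of bounded degree, if $\theta_n(t)\to0$ and $s<t$, then $\theta_n(s)\le\exp(-\frac18(\log n)^{3/2})$ for all large $n$.*
2. *If $\tau$ is stationary on $\mathbb Z^d$ or $\mathbb T^2$, then black is subcritical at every $s<t_c$.*

In particular, for an invariant field on any transitive graph, all moments of the cluster size are finite below $t_c$.

**Theorem 2.** *Let $\tau$ be a field on $\mathbb T^2$ that satisfies ⟨A′⟩ with $\tau$ in place of $\varepsilon$. If $0<s<t<1$, then black is subcritical at $s$ or white is subcritical at $t$.*

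*If $\tau$ and $-\tau$ have the same law, then black is subcritical at every $t<1/2$ and white is subcritical at every $t>1/2$. In this case $t_c=1/2$.*

We make no claim about the behaviour at $t_c$ itself.

## 4. Object detection

We use the algorithm of Langovoy, Wittich and Davies unchanged. Its only parameter is a cutoff $\varphi$.

**Algorithm 1.**

1. Threshold the image at 1/2.
2. Find the black clusters on $\mathbb T^2$ by depth-first search.
3. Report an object if some cluster has at least $\varphi$ pixels.

**Theorem 3.** *Assume ⟨S⟩ and ⟨A′⟩. There are $a,C>0$, depending only on the law of the noise, such that the following hold.*

1. *Algorithm 1 takes $O(N^2)$ steps.*
2. *If the object contains an $\ell\times\ell$ square with $a\ell^2\ge\varphi$, it is detected with probability at least $1-Ce^{-a\ell}$.*
3. *The probability of false detection is at most $CN^2e^{-a\varphi}$.*

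The test is therefore consistent when $\log N\ll\varphi\ll\ell^2$. Thus it is enough for the area of the square, rather than its side, to dominate $\log N$. No test detects squares of area $o(\log N)$, even in Gaussian white noise (Arias-Castro, Donoho and Huo, 2005). Our proof does not give explicit values of $a$ and $C$.

*Remark.* Theorem 1 also covers images on $\mathbb Z^d$ with stationary finitely dependent noise satisfying ⟨U⟩, without symmetry. If $t_c>0$, false detection has probability at most $CN^de^{-a\varphi}$. If $t_c<1$, a cube of side $3\varphi$ is detected with probability tending to one as $\varphi\to\infty$. Indeed, by ergodicity its central cube of side $\varphi$ meets an infinite cluster of $\omega_1$ with probability tending to one.

## 5. Examples

**Clutter and sensor noise.** Let $\varepsilon=X+\xi$. Here $X$ is any stationary finitely dependent field satisfying ⟨S⟩, and $\xi$ is i.i.d., symmetric and independent of $X$. Take $q_x=P(|\varepsilon_x|<1/2\mid X)$.

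Then ⟨A′⟩ holds if $X$ is bounded and the law of $\xi_0$ charges every open interval of length one. It also holds if $\xi$ is Gaussian and $\mathbb EX_0^2<\infty$. The second case includes every centred stationary Gaussian field with finitely supported covariance and strictly positive spectral density.

**A condition on the marginal law is not enough.** Take i.i.d. fair signs $\sigma_x$, and independently mark each site with probability 1/2. Call $x$ special if it is marked and its six neighbours are unmarked and share one sign. Put $\varepsilon_x=\sigma_x|g_x|$ at special sites, with $g$ i.i.d. standard normal, and $\varepsilon_x=\sigma_x$ elsewhere.

This noise is stationary, symmetric and finitely dependent, and $\varepsilon_0$ charges every interval. With probability 1/2, a path of plus signs crosses the central square of side $N-2$. The path can be diverted around each special site through black pixels. So false detection has probability at least 1/2 whenever $\varphi\le N-4$.

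## 6. Proofs

### 6.1. Basic tools

Write $B_r(x)$ and $S_r(x)$ for balls and spheres in the graph distance, and $A^{+r}$ for the $r$-neighbourhood of a set $A$.

Until Step 4 of Section 6.5, the field $\tau$ is $k$-dependent and satisfies ⟨U⟩. Parameters lie in a fixed compact subinterval of $(0,1)$, on which $\beta\min(t,1-t)\ge\kappa>0$. The positive constants $c,C$ may depend on $k,\Delta,\beta,\kappa$ and may change from line to line.

**(P1)** Given the colours of all other sites, each colour of $x$ has probability at least $\kappa$. If $s<t$, then given $\omega_s$ and the restriction of $\omega_t$ to the other sites, $x$ is $t$-black with probability at least $\beta(t-s)$.

**(P2)** Let $\mathcal A$ be an increasing event that depends on finitely many sites. Russo's formula, applied conditionally on $\tau$, gives
$$\tfrac{d}{dt}P_t(\mathcal A)=\sum_xP(x\text{ pivotal},\ \tau_x=0)\ge\beta\sum_xP_t(x\text{ pivotal}).$$

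**(P3)** Call a finite set $Z$ *pivotal* if $\mathcal A$ holds when $Z$ is made black and fails when $Z$ is made white. Given the colours outside a pivotal set $Z$, some site of $Z$ is pivotal with probability at least $\kappa^{|Z|}$.

To see this, blacken $Z$ one site at a time. At one of the patterns met on the way a site is pivotal, and (P1) bounds the probability of that pattern.

**(P4)** Let $G\subset D$ with $G$ finite. The *closure* of $G$ in $D$ is the smallest set $W$ that contains $G$ and all neighbours in $D$ of its own black sites. It can be found by revealing its sites one at a time, so the event $\{W=V\}$ depends only on the colours in $V$.

Suppose $W$ is finite. By $k$-dependence, given $W$ and its colours, the field $(\tau,U)$ outside $W^{+k}$ has its unconditional law. The same is true if $G$ is random and independent of the field.

### 6.2. A differential inequality

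Fix a site $o$, an integer $n$, and a parameter $t$ at which all black clusters are almost surely finite. Let $G$ contain each site of $B_n(o)$ independently with probability $1/n$. Let $W$ be the closure of $G$ in the whole graph under $\omega_t$. We call $O=W^{+k}$ the *obstacle*.

For a deterministic set $A$ put
$$\operatorname{cap}(A)=P(O\cap A\ne\emptyset),$$
and define
$$f_s(\eta)=P\big(\operatorname{cap}(\mathcal C_s(o))\ge\eta\big).$$
Let $\alpha$ be an upper bound for $\sup_zP(z\in O)$.

A connected set that contains $o$ and has at least $n$ sites has at least $n$ sites in $B_n(o)$. Its capacity is therefore at least $1-e^{-1}>1/2$. So for $\eta\le1/2$, the increasing event defining $f_s(\eta)$ depends on finitely many sites. Moreover
$$P(|\mathcal C_s(o)|\ge n)\le f_s(1/2).\tag{1}$$

**Lemma 1.** *Let $\delta>0$, $s\le t-\delta$ and $b=(\beta\delta)^{k+1}$. If $4\alpha/b\le\eta\le1/2$ and $K\ge1$, then*
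$$\frac{d}{ds}f_s(\eta)\ \ge\ \frac{\beta\kappa^K}{\alpha}\Big[\frac{b\eta}{2}f_s(\eta)-Ce^{-cbK}f_s\Big(\frac{b\eta}4\Big)\Big].$$

*Proof.* Put $\eta'=b\eta/4$ and $\mathcal C=\mathcal C_s(o)$. Let $\Pi\subset\mathcal C$ be the cluster of $o$ among the $s$-black sites outside $O$. It is empty if $o\in O$.

Let $\omega'$ have law $P_s$ and be independent of everything else. Define $\mathcal C'$ and $\Pi'$ from $\omega'$ in the same way, using the same obstacle $O$. By (P4),
$$(O,\Pi)\text{ and }(O,\Pi')\text{ have the same law.}\tag{2}$$
Let $Z$ and $Z'$ be the sets of sites of $O$ adjacent to $\Pi$ and to $\Pi'$, respectively.

*Step 1: the obstacle often cuts $\mathcal C'$.* We show that
$$P\big(\operatorname{cap}\mathcal C'\ge\eta>\operatorname{cap}\Pi'\big)\ge b\eta f_s(\eta).\tag{3}$$
The left side equals $f_s(\eta)-P(\operatorname{cap}\Pi'\ge\eta)$. By (2) this equals $P(\operatorname{cap}\mathcal C\ge\eta>\operatorname{cap}\Pi)$, which is at least $P(\operatorname{cap}\mathcal C\ge\eta,\ o\in W)$.

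Fix a possible value $A$ of $\mathcal C$ with $\operatorname{cap}A\ge\eta$, and let $V=A^{+(k+1)}$. Grow $W$ from $G$ without revealing any colour in $V$. This procedure reaches a site of $V$ if and only if $W$ meets $V$. So the event $\{W\cap V\neq\emptyset\}$ depends only on $G$ and on $\omega_t$ outside $V$. Its probability is at least $\operatorname{cap}A\ge\eta$. It is independent of $\{\mathcal C=A\}$, which depends only on the colours in $A^{+1}$.

On both events, take the first site of $V$ that is reached and a shortest path from it to $A$. The path lies in $V$ and has at most $k+1$ sites outside $A$. Given $G$, $\omega_s$ and $\omega_t$ outside $V$, it is $t$-black with probability at least $b$, by (P1). In that case $o\in W$. Summing over $A$ gives (3).

*Step 2: the cut rarely leaves a piece of much smaller capacity.* Suppose $\operatorname{cap}\mathcal C'\ge\eta$. Grow a connected subset of $\mathcal C'$ from $o$, one site at a time. Each site raises the capacity by at most $\alpha\le\eta'$. We thus obtain a connected set $A\ni o$, determined by $\omega'$, with $\eta'\le\operatorname{cap}A\le2\eta'$.

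If $O$ misses $A$, then $A\subset\Pi'$. Since $O$ is independent of $\omega'$,
$$P\big(\operatorname{cap}\mathcal C'\ge\eta,\ \operatorname{cap}\Pi'<\eta'\big)\le2\eta'f_s(\eta)=\tfrac12b\eta f_s(\eta).\tag{4}$$

*Step 3: the cut is rarely large.* We show that
$$P\big(\operatorname{cap}\Pi'\ge\eta',\ |Z'|>K\big)\le Ce^{-cbK}f_s(\eta').\tag{5}$$
By (2) we may replace $\Pi',Z'$ by $\Pi,Z$. On the resulting event $\operatorname{cap}\mathcal C\ge\eta'$ and $o\notin W$. As $\mathcal C$ is connected and $t$-black, it follows that $W\cap\mathcal C=\emptyset$.

Condition on $\omega_s$ and $G$. Let $L_j$ be the set of sites at distance $j$ from $\mathcal C$. Each site of $Z$ is adjacent to $\mathcal C$ and lies within distance $k$ of $W$. Hence $|W\cap L_j|\ge c_1K$ for some $1\le j\le k+1$, where $c_1=c_1(k,\Delta)>0$. Put
$$m_j=c_1K\Big(\frac{\beta\delta}{2\Delta}\Big)^{k+1-j},\qquad 0\le j\le k+1 .$$
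Since $W\cap L_0=\emptyset$, there is $j\ge1$ with
$$|W\cap L_j|\ge m_j\quad\text{and}\quad|W\cap L_{j-1}|<m_{j-1}.$$
Every $t$-black site of $W\cap L_j$ has a neighbour in $W\cap L_{j-1}$. So fewer than $\Delta m_{j-1}=\beta\delta m_j/2$ sites of $W\cap L_j$ are $t$-black.

Now reveal $W$ one site at a time. By (P1), each revealed site is $t$-black with conditional probability at least $\beta\delta$. Apply the Chernoff bound to the first $\lceil m_j\rceil$ sites revealed in $L_j$. The event just described has probability at most $e^{-\beta\delta m_j/8}\le e^{-cbK}$. Sum over $j$ and integrate over $\{\operatorname{cap}\mathcal C\ge\eta'\}$ to obtain (5).

*Step 4: small cuts give pivotal sites.* Consider the event
$$\mathcal E=\{\operatorname{cap}\mathcal C'\ge\eta>\operatorname{cap}\Pi'\ge\eta',\ |Z'|\le K\}.$$
By (3), (4) and (5), its probability is at least the bracket in the lemma.

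On $\mathcal E$, making $Z'$ white reduces the cluster of $o$ to $\Pi'$. So $Z'$ is pivotal for the event $\{\operatorname{cap}\mathcal C'\ge\eta\}$. The set $Z'\subset O$ is determined by $O$ and by $\omega'$ outside $O$, so (P3) applies to it. Using the independence of $O$ and $\omega'$, we get
$$\kappa^KP(\mathcal E)\le P(\text{some site of }O\text{ is pivotal in }\omega')\le\alpha\sum_zP_s(z\text{ pivotal}).$$
Now apply (P2). ∎

### 6.3. Proof of Theorem 1

Put $\gamma=1/(10(k+1))$.

**Lemma 2.** *There is $u_*$ such that the following holds for $u\ge u_*$. If black clusters are almost surely finite at $t$, and if $m\ge e^u$ and $\theta_m(t)\le e^{-u}$, then*
$$\theta_{m^2}(t-2u^{-\gamma})\le\exp(-u^{3/2}).$$

*Proof.* Fix $o$ and use the construction above with $n=m^2$. A site of $W$ either belongs to $G$ or has a neighbour whose $t$-black cluster meets $G$. Thus
$$P(z\in W)\le 1/n+\Delta\big(\theta_m(t)+m/n\big),$$
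and we may take $\alpha=Ce^{-u}$. Choose
$$\delta=u^{-\gamma},\qquad K=\Big\lfloor\frac{u}{4\log(1/\kappa)}\Big\rfloor,\qquad J=\lceil u^{3/4}\rceil,\qquad\lambda=\exp(-u^{4/5}).$$
Then $b=\beta^{k+1}u^{-1/10}$ and $\kappa^K\ge e^{-u/4}$.

Put $\eta_j=\frac12(b/4)^j$ and $g_j(s)=f_s(\eta_j)$. For large $u$ we have $\eta_J\ge\lambda\ge\alpha$ and $Ce^{-cbK}\le\lambda^2$. Lemma 1 then gives, for $j<J$ and $s\in[t-2\delta,t-\delta]$,
$$g_j'(s)\ge ce^{3u/4}\big[2\lambda g_j(s)-\lambda^2g_{j+1}(s)\big].$$
For large $u$ it follows that
$$g_j(s)\le\lambda g_{j+1}(s)\qquad\text{or}\qquad g_j'(s)\ge e^{u/2}g_j(s).$$

Suppose that $g_0(t-2\delta)>\exp(-u^{3/2})$. By monotonicity, all the $g_j$ exceed this value on the whole interval. The first alternative cannot hold for all $j<J$ at the same $s$, because $\lambda^J\le\exp(-u^{3/2})$.

Hence $\sum_{j<J}\log g_j$ has derivative at least $e^{u/2}$ on an interval of length $\delta$. But this sum takes values in $[-Ju^{3/2},0]$, which is impossible for large $u$. The lemma follows from (1), since $o$ was arbitrary. ∎

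*Proof of Theorem 1(1).* By monotonicity we may assume $0<s<t<1$. Choose $u_0\ge\max(u_*,4)$ so that
$$\sum_{i\ge0}2(2^iu_0)^{-\gamma}<t-s.$$
Then choose an integer $m_0\ge e^{u_0}$ with $\theta_{m_0}(t)\le e^{-u_0}$. Put $t_0=t$ and
$$m_{i+1}=m_i^2,\qquad u_{i+1}=\min(u_i^{3/2},\log m_{i+1}),\qquad t_{i+1}=t_i-2u_i^{-\gamma}.$$
We have $u_{i+1}\ge2u_i$, so $t_i>s$ for all $i$. By induction Lemma 2 applies at every step, and gives
$$\theta_{m_i^2}(s)\le\exp(-u_i^{3/2}).$$
Since $\log m_i$ only doubles at each step, $u_i=\log m_i$ for all large $i$. For $m_i^2\le n<m_i^4$ we then have $u_i\ge\frac14\log n$, which gives the stated bound. ∎

For the second part we use a block argument, in a form that will also serve in the plane. On $\mathbb Z^d$ or $\mathbb T^2$, call an invertible linear map $M$ a *frame* if
$$\|x\|_M:=|M^{-1}x|_\infty\le|x|_\infty/(10k)\quad\text{for all }x .$$
Let $\mathrm{Esc}(M)$ be the event that a black path joins $\{\|x\|_M\le1\}$ to $\{\|x\|_M>2\}$. We stop such a path at its first site in the second set, so that it stays in $\{\|x\|_M\le2.1\}$.

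**Lemma 3.** *There is $c_0=c_0(d)>0$ with the following property. Suppose a stationary $k$-dependent colouring satisfies $P(\mathrm{Esc}(M))\le c_0$ for some frame $M$. Then there are $a,C>0$ such that, for all $n$,*
$$P\big(\text{some connected }\Gamma\ni0\text{ with }|\Gamma|\ge n\text{ has at most }an\text{ white sites}\big)\le Ce^{-an}.$$
*In particular, black is subcritical.*

*Proof.* Tile space by the cells $M(i+[-\frac12,\frac12)^d)$, $i\in\mathbb Z^d$. Call cell $i$ bad if $\mathrm{Esc}(M)$, translated to a site nearest to $Mi$, occurs. This event depends on the region $\|x-Mi\|_M\le2.15$. So cells in one residue class modulo 5 are independent, and each site lies in at most $5^d$ regions.

Suppose $\Gamma$ meets $m>5^d$ cells. For each of them, $\Gamma$ contains a path of the kind required for the translated escape event. If the cell is not bad, that path has a white site. Hence, if $\Gamma$ has at most $m/(2\cdot5^d)$ white sites, then at least $m/2$ of its cells are bad. At least $m/(2\cdot5^d)$ of these lie in one residue class.

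The cells met by $\Gamma$ form a connected set when diagonal neighbours are allowed. There are at most $C_d^m$ choices of this set together with a subset. For small $c_0$ the total probability is therefore at most $e^{-m}$. Finally, $m\ge c(M)n$, and we sum over $m$. ∎

*Proof of Theorem 1(2).* Take $t\in(s,t_c)$. Then $\theta_n(t)\to0$. By part 1,
$$P_s(\mathrm{Esc}(rI))\le(2r+1)^d\,\theta_r(s)\longrightarrow0\qquad(r\to\infty).\tag{6}$$
Apply Lemma 3. ∎

Note that (6) also holds whenever black is subcritical at $s$. So subcriticality implies the full conclusion of Lemma 3.

### 6.4. Gluing independent copies

From now on $\tau$ is stationary on $\mathbb T^2$.

Let $D,D_0,L,R$ be finite sets with $L\subset D$, $R\subset D_0$ and $D_0^{+k}\subset D$. Let $\mathcal A=\{L\leftrightarrow R\text{ in }D\}$ be the event that a black path in $D$ joins $L$ to $R$.

Take independent colourings $\omega,\omega'$ with law $P_p$. Let $W$ be the closure of $L$ in $D$ under $\omega$, and put $O=W^{+k}$. Call $z\in O$ a *contact* if some path in $D_0$ runs from $R$ to $z$ with all its other sites $\omega'$-black and outside $O$. A path may consist of one site. The set $Z$ of contacts does not depend on the colours of $\omega'$ in $O$.

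**Lemma 4.** $\ \frac d{dp}P_p(\mathcal A)\ge c\,\mathbb E\big[|Z|\,;\ \omega\notin\mathcal A\big]$.

*Proof.* The event $\mathcal A$ is determined by $W$ and its colours. By (P4), the expectation is unchanged if $Z$ is computed from $\omega$ instead of $\omega'$. After this change, the ball $B_k(z)$ is pivotal whenever $z\in Z$ and $\omega\notin\mathcal A$. Apply (P3) to each ball, sum over $z$, and use (P2). ∎

The next lemma takes the place of the FKG inequality.

**Lemma 5.** *Let $\omega^1,\dots,\omega^m$ be independent with law $P_s$. A chain is a sequence of paths $\gamma_1,\dots,\gamma_m$ in $D_0$ such that $\gamma_i$ is black in $\omega^i$, consecutive paths share a site, $\gamma_1$ meets $L$, and $\gamma_m$ meets $R$. For $t>s$,*
$$P_t(\mathcal A)\ge c(m,t-s)\,P(\text{a chain exists}),$$
*with a positive constant that does not depend on the sets.*

*Proof.* We prove this with $\gamma_1$ allowed anywhere in $D$. For $m=2$, a chain forces $Z\ne\emptyset$. Lemma 4 and monotonicity give
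$$\tfrac d{dp}P_p(\mathcal A)\ge c\big(P(\text{a chain exists})-P_t(\mathcal A)\big),\qquad s\le p\le t.$$
Integrating over $p$ proves this case.

For $m>2$, condition on $\omega^3,\dots,\omega^m$. Let $R'\subset D_0$ be the union of all paths $\gamma_3$ that can be continued by $\gamma_4,\dots,\gamma_m$ to $R$. Apply the case $m=2$ with target $R'$ and parameters $s<s'=(s+t)/2$. At the cost of a constant factor, this replaces the first two copies by one copy with law $P_{s'}$. Raise the other copies to $s'$ and use induction. ∎

To pass from positive probability to high probability we need two more lemmas. For a finite set $Y$ and $\ell>k$, let $\mathcal F_\ell(Y)$ be the event that some black cluster of the subgraph $B_\ell(0)$ meets $B_{k+1}(0)$ and $S_\ell(0)$ but misses $Y$.

**Lemma 6.** *For each $p$ there is a non-increasing function $g$, with $g(n)\to0$, such that $\lim_{\ell\to\infty}P_p(\mathcal F_\ell(Y))\le g(|Y|)$ for all finite $Y$.*

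*Proof.* The events decrease in $\ell$. On their intersection some infinite black cluster misses $Y$. So we may assume $\theta:=P_p(0\leftrightarrow\infty)>0$.

A stationary colouring with finite energy has almost surely at most one infinite black cluster (Burton and Keane, 1989; the proof on $\mathbb T^2$ is the same as on $\mathbb Z^2$). It therefore suffices to bound the probability that no site of $Y$ lies in an infinite cluster.

Let $\theta^{(r)}=P_p(0\leftrightarrow S_r(0))$. Apply Chebyshev's inequality to the fraction of $y\in Y$ with $y\leftrightarrow S_r(y)$. Apply Markov's inequality to the fraction of $y\in Y$ that have this property and lie in finite clusters. The probability in question is at most
$$\frac{C_r}{\theta^2|Y|}+\frac{2(\theta^{(r)}-\theta)}{\theta}.$$
Take the infimum over $r$. ∎

**Lemma 7.** *Let $L_n,R_n\subset D_n$ be finite sets, let $m_n\to\infty$ be integers, and suppose $\operatorname{dist}(L_n,R_n)>3m_n$. If $\liminf_n P_s(L_n\leftrightarrow R_n\text{ in }D_n)>0$, then for $t>s$,*
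$$P_t\big(L_n^{+m_n}\leftrightarrow R_n^{+m_n}\text{ in }D_n^{+m_n}\big)\longrightarrow1 .$$

*Proof.* We omit the index $n$. Call the two events in the statement $\mathcal A_0$ and $\hat{\mathcal A}$. Suppose $P_t(\hat{\mathcal A})$ stays away from 1 along a subsequence, and restrict to it.

Fix $p\in(s,t)$ and an integer $K$. For $1\le j\le m$ put
$$\mathcal A_j=\{L^{+j}\leftrightarrow R\text{ in }D^{+m}\}.$$
Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\omega,\omega'$. Define $W,O,Z$ for the event $\mathcal A_J$, with inner domain $D$. We claim that
$$\alpha_n:=\sup_{z,\omega'}P\big(z\in Z,\ |Z|\le K,\ \omega\notin\hat{\mathcal A}\ \big|\ \omega'\big)\longrightarrow0.\tag{7}$$

Take radii $0=r_0<r_1<\dots<r_{K+1}<\ell$, with $\ell>k$, that do not depend on $n$. On the event in (7) we have $\operatorname{dist}(z,R)\ge m-k$. So for large $n$, the path from $R$ to $z$ crosses all the annuli $B_{r_{i+1}}(z)\setminus B_{r_i}(z)$, $0\le i\le K$.

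One of these annuli contains no contact. Within it, let $Y$ be the cluster of $\omega'$-black sites of $D$ that contains a crossing made by this path. Then $Y$ misses $O$. Otherwise, moving within $Y$ from the path to a first site of $O$ would produce a contact in the annulus. Also $|Y|\ge r_{i+1}-r_i$. Given $\omega'$ and $i$, there are at most $|S_{r_i+1}|=6(r_i+1)$ candidates for $Y$.

The site preceding $z$ on the path lies outside $L^{+J}$, so $\operatorname{dist}(z,L)\ge J$. Except with probability $(\ell+1)/m$, the ball $B_\ell(z)$ therefore misses $L^{+J}$. Since $z\in O$, the set $W$ then contains an $\omega$-black cluster of $B_\ell(z)$ that meets $B_{k+1}(z)$ and $S_\ell(z)$. This cluster misses $Y$. Hence
$$\alpha_n\le\frac{\ell+1}m+\sum_{i=0}^K6(r_i+1)\max_{\substack{Y\subset B_{r_{i+1}}(0)\\ |Y|\ge r_{i+1}-r_i}}P_p(\mathcal F_\ell(Y)).$$
By Lemma 6, the sum can be made arbitrarily small by choosing $r_1,\dots,r_{K+1}$ in turn and then $\ell$. This proves (7).

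By independence, $P(\omega'\in\mathcal A_0,\ \omega\notin\hat{\mathcal A})\ge c_2$ for large $n$, where $c_2>0$ does not depend on $K$. We split this event according to the size of $Z$.

For large $Z$, Lemma 4 gives
$$\frac d{dp}\,\frac1m\sum_{j=1}^mP_p(\mathcal A_j)\ge cK\,P\big(|Z|>K,\ \omega\notin\hat{\mathcal A}\big).$$

For small $Z$, note that $Z$ is pivotal for $\mathcal A_0$ in $\omega'$ whenever $\omega'\in\mathcal A_0$. Indeed, every black path in $D$ from $R$ to $L$ first enters $O$ at a contact. So (P3), the definition of $\alpha_n$, and (P2) give
$$\kappa^KP\big(\omega'\in\mathcal A_0,\ |Z|\le K,\ \omega\notin\hat{\mathcal A}\big)\le\frac{\alpha_n}\beta\,\frac d{dp}P_p(\mathcal A_0).$$

Since $K$ is arbitrary, the derivative of $P_p(\mathcal A_0)+\frac1m\sum_{j=1}^mP_p(\mathcal A_j)$ tends to infinity at every $p\in(s,t)$. It is non-negative and its integral is at most 2. This contradicts Fatou's lemma. ∎

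### 6.5. Proof of Theorem 2

Assume first ⟨U⟩, and suppose that black is not subcritical at $s$. By Lemma 3, $P_s(\mathrm{Esc}(M))>c_0$ for every frame $M$. We show that white is subcritical at $t$.

*Step 1: black paths in two directions.* Consider frames $M=Q\operatorname{diag}(\Lambda,H)$, where $Q$ is a rotation and $H\le\Lambda$ are of the form $20k\cdot2^j$, $j\ge0$. An escaping path goes *along* if the first $M$-coordinate of its last site exceeds 2 in absolute value. It goes *across* if the second one does.

Given $\Lambda$, take the least $H$ for which, for some $Q$, an escape along has probability at least $c_0/2$. Call this frame $M$. Such an $H$ exists, because for $H=\Lambda$ a quarter turn exchanges the two kinds of escape.

Moreover $H\to\infty$ as $\Lambda\to\infty$. Indeed, an escape along in a given direction passes through $c\Lambda$ disjoint slices of at most $CH$ sites each. By (P1), each slice is entirely white with conditional probability at least $\kappa^{CH}$.

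From now on $\Lambda$ is large, and no constant depends on it. The displacement $u$ of a path going along satisfies $|u_1|\ge1$ and $|u|_\infty\le4$ in $M$-coordinates. By the pigeonhole principle, there is a vector $u^0$ obeying these bounds such that, with probability at least $c$, some black path $\Gamma$ goes along with $|u-u^0|_\infty\le1/160$.

Let $M'=Q'\operatorname{diag}(\Lambda,H/2)$ have its long axis parallel to $Mu^0$. By the minimality of $H$, a black path $\Gamma'$ goes across $M'$ with probability at least $c_0/2$. The angle $\psi$ between the two long axes satisfies $|\sin\psi|\le4H/\Lambda$, and
$$M^{-1}M'=\begin{pmatrix}\cos\psi&-\frac{H}{2\Lambda}\sin\psi\\[2pt] \frac\Lambda H\sin\psi&\frac12\cos\psi\end{pmatrix}.$$
Hence $\|\cdot\|_M\le5\|\cdot\|_{M'}$. In $M$-coordinates, the displacement $u'$ of $\Gamma'$ satisfies $|u'|_\infty\le20$ and $|\det(u^0,u')|\ge1/2$. Thus $|\det(u,u')|\ge1/4$. We select $\Gamma$ and $\Gamma'$ from the colouring by fixed rules.

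*Step 2: many translates intersect.* Let curves $\gamma,\gamma':[0,1]\to\mathbb R^2$ have linearly independent displacements $w,w'$. The map $(x,y)\mapsto\gamma(x)-\gamma'(y)$ induces a map
$$\mathbb R^2/\mathbb Z^2\longrightarrow\mathbb R^2/(\mathbb Zw+\mathbb Zw').$$
This map is homotopic to a linear homeomorphism, so it is onto. Hence the difference set of the two curves has area at least $|\det(w,w')|$.

For our paths, each point of the difference set is within sup-distance 1 of a difference of two sites. So the set $\Gamma-\Gamma'$ of differences of sites has at least $\Lambda H/16$ elements. They all lie in $\{\|x\|_M\le13\}$.

Divide this region into cells that are squares of side $\rho$ in $M$-coordinates. For fixed $\rho$, each cell contains $(1+o(1))\rho^2\Lambda H$ sites. Call a cell *heavy* for the pair $(\Gamma,\Gamma')$ if at least a fraction $10^{-5}$ of its sites lie in $\Gamma-\Gamma'$. The heavy cells have total area at least $1/32$ in $M$-coordinates.

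A compact planar set lies in a triangle with four times the area of the largest triangle spanned by its points. So for small $\rho$, there are three heavy cells $I_0,I_1,I_2$ whose centres span a triangle of area at least $1/200$ in $M$-coordinates.

Let $F$ be the linear map that sends $e_i$ to the centre of $I_i$ minus the centre of $I_0$, for $i=1,2$. The norms $\|\cdot\|_F$ and $\|\cdot\|_M$ are comparable, with absolute constants. We fix $\rho$ so small that
$$\|v-w-Fe_i\|_F\le10^{-3}\qquad\text{for }v\in I_i,\ w\in I_0.\tag{8}$$

Take $\Gamma$ and $\Gamma'$ from independent colourings. There are boundedly many triples of cells. So one fixed triple $(I_0,I_1,I_2)$ as above is heavy with probability at least some $c_3>0$.

Form a bipartite graph on the possible values of $\Gamma$ and of $\Gamma'$, weighted by their probabilities. Join two values if this triple is heavy for them. Repeatedly delete any vertex whose remaining neighbours have total weight below $c_3/3$. The deleted edges have total product weight at most $2c_3/3$. So a non-empty graph $\mathcal G$ remains, in which every neighbourhood has weight at least $c_3/3$.

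*Step 3: long chains.* Fix a large integer $n$. Let $v_1,\dots,v_n$ be uniform on the sites of $I_1$, and $w_1,\dots,w_n$ uniform on the sites of $I_0$, all independent. Put
$$a_0=0,\qquad b_i=a_{i-1}+v_i,\qquad a_i=b_i-w_i.$$
Take $2n+1$ further independent colourings with law $P_s$. Apply the selection rules to their translates, to obtain black paths $\Gamma_i+a_i$ for $0\le i\le n$ and $\Gamma_i'+b_i$ for $1\le i\le n$, when these exist. By stationarity, all the variables $\Gamma_i,\Gamma_i',v_i,w_i$ are independent.

With probability at least $(10^{-5}c_3/3)^{2n+1}$, the sequence $\Gamma_0,\Gamma_1',\Gamma_1,\dots,\Gamma_n$ is a walk in $\mathcal G$ and
$$v_i\in\Gamma_{i-1}-\Gamma_i',\qquad w_i\in\Gamma_i-\Gamma_i'\qquad\text{for all }i.$$
On this event, consecutive translated paths share a site.

Use the coordinates of $\hat M=(n/5)F$, which is a frame for large $\Lambda$. If $n$ is a large absolute constant, (8) shows that all these paths lie within $1/100$ of the segment $[0,5]\times\{0\}$. The first and last paths lie within $1/100$ of its two ends.

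Apply Lemma 5 between $s$ and $(s+t)/2$. Then apply Lemma 7 between $(s+t)/2$ and $t$, with $m=\lfloor\sqrt H\rfloor$. With $P_t$-probability tending to one as $\Lambda\to\infty$, a black path stays within $1/50$ of the segment and comes within $1/50$ of both ends. Using $I_2$ in place of $I_1$ gives the same statement for $\{0\}\times[0,5]$.

Translate these events to the four segments
$$[-\tfrac52,\tfrac52]\times\{\pm\tfrac32\},\qquad\{\pm\tfrac32\}\times[-\tfrac52,\tfrac52],$$
rounding the translations to sites. All four events occur with probability tending to one. By planarity, every path from $\{\|x\|_{\hat M}\le1\}$ to $\{\|x\|_{\hat M}>2\}$ then contains a black site. Lemma 3, with the colours exchanged, shows that white is subcritical at $t$.

*Step 4: from ⟨U⟩ to ⟨A′⟩.* Reset each $\tau_x$ to 0 independently with probability $\nu\le1/2$, and write $P_{p,\nu}$ for the resulting law. For $\nu>0$, condition ⟨U⟩ holds.

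Let $\mathcal A=\mathrm{Esc}(nI)$, where now $n\to\infty$. Russo's formula gives
$$|\partial_\nu P_{p,\nu}(\mathcal A)|\le\sum_zP(z\text{ pivotal}),\qquad\partial_pP_{p,\nu}(\mathcal A)\ge\sum_x\mathbb E[q_x;\,x\text{ pivotal}].$$
We compare the two sums, uniformly in $\nu$ and in $p\in[\kappa,1-\kappa]$, where $\kappa=\frac12\min(s,1-t)$. Given $q$ and the other colours, each colour of $x$ has probability at least $\kappa q_x$.

Fix $z$. Put $r_j=1+jk$, $B^j=B_{r_j}(z)$ and $S^j=S_{r_j}(z)$. The sphere $S^j$ is a cycle of $6r_j$ sites. Let
$$\mathcal E_j=\Big\{\prod_{x\in S^j}\kappa q_x\ge e^{-C_1r_j}\Big\},\qquad C_1=6\,\mathbb E\log\frac1{\kappa q_0}+1 .$$
The law of large numbers for finitely dependent variables gives $\pi_j:=P(\mathcal E_j^c)\to0$.

Suppose $r_j\le n/3$. Then $B^j$ meets at most one of the two sets that $\mathcal A$ joins. If it meets one, so does $S^j$. Consequently $S^j$ is pivotal whenever $B^j$ is, whatever the colours inside $S^j$.

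On $\mathcal E_j$, every pattern on $S^j$ has conditional probability at least $e^{-C_1r_j}$, and $q_x\ge e^{-C_1r_j}$ for $x\in S^j$. Also, $\mathcal E_j$ is independent of the event that $B^{j+1}$ is pivotal. Arguing as in (P3), we obtain
$$P(B^j\text{ pivotal})\le e^{2C_1r_j}\sum_{x\in S^j}\mathbb E[q_x;\,x\text{ pivotal}]+\pi_j\,P(B^{j+1}\text{ pivotal}).$$
The products $\pi_0\cdots\pi_j$ decay faster than any exponential. Iterate the inequality while $r_j\le n/3$, and sum over the $O(n^2)$ sites $z$ on which $\mathcal A$ depends. This gives
$$|\partial_\nu P_{p,\nu}(\mathcal A)|\le C_2\,\partial_pP_{p,\nu}(\mathcal A)+o(1).$$
Hence, for small $\nu>0$,
$$P_{s,0}(\mathcal A)\le P_{s+C_2\nu,\,\nu}(\mathcal A)+o(1).$$

By (6) and Lemma 3, if black is subcritical at $(s+C_2\nu,\nu)$, then it is subcritical at $(s,0)$. In the same way, if white is subcritical at $(t-C_2\nu,\nu)$, then it is subcritical at $(t,0)$. Choose $\nu$ with $2C_2\nu<t-s$ and apply Steps 1–3. This proves the first assertion of the theorem.

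In the symmetric case, the black sites at $s$ have the law of the white sites at $1-s$. Taking $t=1-s$ for $s<1/2$ shows that both are subcritical. When white is subcritical, the Borel–Cantelli lemma shows that only finitely many white circuits surround the origin. So black percolates, and $t_c=1/2$. ∎

### 6.6. Proof of Theorem 3

I. Thresholding and depth-first search take $O(N^2)$ steps.

II. By Theorem 2, black is subcritical in $\omega_0$. Under the null hypothesis the thresholded image is $\omega_0$. A union bound over the $N^2$ pixels gives the bound on false detection.

III. By Theorem 2, white is subcritical in $\omega_1$. Apply Lemma 3 with the colours exchanged. Except with probability $C\ell^2e^{-a\ell}$, every path that joins two opposite sides of the $\ell\times\ell$ square contains more than $a\ell$ black sites. Assume that this is the case.

In any colouring of a square in $\mathbb T^2$, there is a black left–right crossing or a white top–bottom crossing. So whitening at most $a\ell$ sites cannot destroy all black left–right crossings. By Menger's theorem there are more than $a\ell$ disjoint ones.

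There is no white left–right crossing, so there is a black top–bottom crossing. It joins all the left–right crossings into one cluster with at least $a\ell^2$ sites. These sites are black in the thresholded image. Decreasing $a$ absorbs the factor $\ell^2$ in the error probability. ∎
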